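# THE LARGEST SPECTRAL GAP OF ALIGNMENT IN MANIFOLD LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The alignment matrix of a sample determines global coordinates reliably only if its null space is well separated from the rest of its spectrum. We ask how large this gap can be made by placing the $N$ sample points, when the sections consist of $k$ nearest neighbors. For $k$ and $N/k$ above a constant depending on the dimension $d$, the answer is of order $k(k/N)^\alpha$. Here $\alpha=2$ for $d=1$, $\alpha=1$ for $2\le d\le4$, and $\alpha=4/d$ for $d\ge4$. Evenly spread samples are therefore optimal in order exactly when $d\ge4$. We also find the optimal order of the higher eigenvalues and, in dimensions two and three, of the gap under a bound on the radii of the sections. On the graded samples that we construct, errors in the local coordinates are amplified by a factor independent of $N$.

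## 1. INTRODUCTION

Let $x_i=f(\tau_i)$, $i=1,\dots,N$, be points on a parameterized manifold, with distinct parameter vectors $T=[\tau_1,\dots,\tau_N]$ in $\mathbb R^d$. Local tangent space alignment [13] recovers $T$ from local coordinates on overlapping subsets, called sections. We take the section $T_i$ to be the $k$ points of $T$ nearest to $\tau_i$, including $\tau_i$, with ties broken arbitrarily. These are the geodesic nearest neighbors when $f$ is an isometry on a convex domain. Let $\Phi_i$ be the orthogonal projection onto $\mathrm{span}^\perp([e,T_i^T])$, padded with zeros to order $N$. The *alignment matrix* is $\Phi=\sum_i\Phi_i$. Its null space contains $\mathrm{span}([e,T^T])$, and we call its $(d+2)$-th smallest eigenvalue the *gap*.

Zha and Zhang [11] related the null space to the overlaps of the sections and, for two sections on a line, the gap to the size of the overlap. The null space and the gap of a given collection of sections were studied further in [5, 9, 10, 12]. With nearest neighbors, however, the overlaps are created by the sample itself. This suggests a question that does not seem to have been asked: *which samples have the largest gap, and how large is it?*

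The natural guess is an evenly spread sample. Testing $\Phi$ on a smooth function shows that such a sample has gap $O(k(k/N)^{4/d})$. We prove that the largest gap is of order

$$k\Big(\frac kN\Big)^{\alpha},\qquad \alpha=\begin{cases}2,&d=1,\\ 1,&2\le d\le4,\\ 4/d,&d\ge4.\end{cases}\tag{1.1}$$

For fixed $k$ and $d=1,2,3$, the orders $N^{-4},N^{-2},N^{-4/3}$ thus improve to $N^{-2},N^{-1},N^{-1}$, and no further. For $d=2,3$, almost all of the gain is available to samples that converge to the uniform distribution and whose sections shrink to points.

The closest earlier result is for graph Laplacians. Spielman and Teng [7] bounded the Fiedler value of every $k$-nearest-neighbor graph by $O(k(k/N)^{2/d})$, and there a grid is optimal in order in every dimension. Colbois and Provenzano [2] showed that the eigenvalues of a free plate of prescribed total mass are uniformly bounded exactly when $d\ge4$. In our problem the sample determines the stiffness as well as the mass, and there is a sharp bound in every dimension. Like [2], our upper bound uses the annuli of Grigor'yan, Netrusov and Yau [3]. Our lower bound is modeled on Poincaré inequalities with distance weights [1] and their proof by chains of Whitney cubes [4].

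NOTATION. We write $e$ for a vector of ones and $\lambda_1\le\dots\le\lambda_N$ for the eigenvalues of $\Phi$. Throughout, $d+2\le k\le N$, and $\alpha$ is given by (1.1). The constants $c,C$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$. A vector $u\in\mathbb R^N$ is regarded as a function on $T$, and $\|u\|_X^2=\sum_{\tau\in T\cap X}u(\tau)^2$. Then $\mathcal A=\mathrm{span}([e,T^T])$ consists of the affine functions, and

$$E(u):=u^T\Phi u=\sum_iE_i(u),\qquad E_i(u)=\min_{a\ \mathrm{affine}}\|u-a\|_{T_i}^2 .$$

The smallest closed ball centered at $\tau_i$ and containing $T_i$ is $D_i$, and its radius is $r_i$.

## 2. AN ILLUSTRATIVE EXAMPLE

Let $d=1$ and $k=3$. We compare $\tau_i=i$ with $\tau_i=(3/2)^i$, for which the ratio of consecutive spacings is $q=1$ and $q=3/2$, respectively. In both cases the sections are the consecutive triples, with the first and last repeated. If $\Delta_i=u_{i+1}-u_i$, then

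$$E_i(u)=\frac{(\Delta_i-q\Delta_{i-1})^2}{1+q^2+(1+q)^2},\qquad 1<i<N.$$

For $q=1$, the vector $u_i=i^2$ has $E(u)=2N/3$ and squared distance $N(N^2-1)(N^2-4)/180$ from $\mathcal A$. Hence

$$\lambda_3\le\frac{120}{(N^2-1)(N^2-4)}.$$

For $q=3/2$, take any $u$ and subtract an affine function so that $u_{N-1}=u_N=0$. The triangle inequality gives $\sum_i(\Delta_i-q\Delta_{i-1})^2\ge(q-1)^2\|\Delta\|^2$, and $\|u\|\le N\|\Delta\|$. Hence

$$\lambda_3\ge\frac1{38N^2}.$$

The two samples have the same overlap pattern, yet their gaps differ by a factor of order at least $N^2$. The reason is that a change of slope made in a large section has little effect in the smaller sections that follow it. We will use the same mechanism in higher dimensions.

## 3. UPPER BOUNDS FOR ARBITRARY SAMPLES

We begin with a standard property of nearest neighbors [6, 8].

**Lemma 3.1.** *Every point of $\mathbb R^d$ lies in $O(k)$ of the balls $D_i$. Consequently $\|\Phi\|\lesssim k$, and $\sum_{D_i\subset X}r_i^d\lesssim k\,\mathrm{vol}(X)$ for every ball $X$.*

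*Proof.* Cover $\mathbb R^d\setminus\{x\}$ by $O(1)$ cones with apex $x$ and angular diameter less than $\pi/3$. Among the centers in one cone whose balls contain $x$, let $\tau_i$ be farthest from $x$. All these centers are at distance less than $|x-\tau_i|\le r_i$ from $\tau_i$, so there are fewer than $k$ of them. The consequences follow from $E_i(u)\le\|u\|_{T_i}^2$ and from integration over $X$. ∎

Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[1.1,\infty)$. Put $\psi_{z,\rho}(x)=\chi(|x-z|/\rho)$.

**Lemma 3.2.** *Let $d\ge2$, and suppose that at most $n$ sample points satisfy $0.9\rho\le|\tau-z|\le1.2\rho$. Then $E(\psi_{z,\rho})\lesssim k^2(1+n/k)^{1-\alpha}$.*

*Proof.* A section contributes only if $D_i$ meets the shell $\rho\le|x-z|\le1.1\rho$.

If such a ball has $r_i>\rho/10$, it contains a ball of radius $\rho/10$ lying within distance $1.3\rho$ of $z$. By Lemma 3.1 and a comparison of volumes, there are $O(k)$ such sections. Each contributes at most $k$.

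For the remaining sections, $\tau_i$ is one of the $n$ points and $D_i$ lies within distance $1.3\rho$ of $z$. The numbers $t_i=(r_i/\rho)^d\le1$ therefore have sum $O(k)$. Taylor's formula gives $E_i\lesssim kt_i^{4/d}\le kt_i^\alpha$. By Hölder's inequality their total contribution is $O(k^{1+\alpha}n^{1-\alpha})$. ∎

For nonzero vectors $\varphi_1,\dots,\varphi_p$ with disjoint supports, Ky Fan's trace inequality gives

$$\lambda_1+\dots+\lambda_p\le\sum_{l=1}^pE(\varphi_l)/\|\varphi_l\|^2.\tag{3.1}$$

The supports will come from the following case of [3, Theorem 1.1]. *There is $c_0=c_0(d)>0$ such that, for every finite non-atomic Borel measure $\mu$ on $\mathbb R^d$ and every $p$, there are $p$ annuli $A=\{\rho_1\le|x-z|<\rho_2\}$ with $\mu(A)\ge c_0\mu(\mathbb R^d)/p$ whose doubles $2A=\{\rho_1/2\le|x-z|<2\rho_2\}$ are pairwise disjoint.*

**Theorem 3.1.** *For every sample and every $1\le j\le N-d-1$,*

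$$\lambda_{d+1+j}\lesssim k\,(jk/N)^\alpha .$$

*Proof.* Put $m=d+1+j\asymp j$. Since $\|\Phi\|\lesssim k$, we may assume that $N/(mk)$ exceeds a large constant.

Let $d=1$ and number the points in increasing order. Each section then consists of $k$ consecutive points. Put $s=\lfloor N/(4m)\rfloor\ge k$, and choose $2m$ disjointly supported tents $\varphi(\tau_i)=\max(0,1-|i-i_0|/s)$. The support of a tent meets at most $4s$ sections, each contributing at most $k(k/s)^2$, and $\|\varphi\|^2\gtrsim s$. By (3.1), $m\lambda_m\lesssim mk^3/s^2$, as required.

Let $d\ge2$, and let $100\delta$ be the least distance between sample points. Form $\mu$ by spreading a unit mass uniformly over the ball of radius $\delta$ about each sample point. Take $2m$ annuli as above, so that each has $\mu(A)\ge c_0N/(2m)\ge4$. To $A$ assign

$$\varphi=\psi_{z,1.1\rho_2}-\psi_{z,0.8\rho_1},$$

omitting the second term if $\rho_1=0$. This function is supported in $2A$ and equals $1$ for $0.9\rho_1\le|x-z|\le1.1\rho_2$.

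At least $\mu(A)$ of the small balls meet $A$. In particular $\rho_2\ge49\delta$, so their centers satisfy $\rho_1-\delta\le|\tau-z|\le1.1\rho_2$. If $\rho_1\ge10\delta$, then $\varphi=1$ at all these centers. Otherwise at most one sample point is within distance $\rho_1$ of $z$. In both cases $\|\varphi\|^2\ge\mu(A)-1\gtrsim N/m$.

The two shells occurring in Lemma 3.2 lie in $2A$. Hence $E(\varphi)\lesssim k^2(1+n_A/k)^{1-\alpha}$, where $n_A=|T\cap2A|$ and $\sum_An_A\le N$. By (3.1) and concavity,

$$m\lambda_m\lesssim\frac mN\cdot mk^2\Big(\frac N{mk}\Big)^{1-\alpha}=mk\Big(\frac{mk}N\Big)^\alpha.\qquad∎$$

On a curved manifold the sections have to be small. Since $\Phi$ is invariant under scaling, this restriction is meaningful only for samples that are spread out.

**Definition 3.1.** *A sample in $[0,1]^d$ is* $\eta$-balanced *if each of the $2^d$ corner cubes of side $1/3$ contains at least $\eta N$ of its points.*

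**Theorem 3.2.** *Let $d\in\{2,3\}$. If $T$ is $\eta$-balanced and all $r_i\le r$, then*

$$\lambda_{d+2}\lesssim\eta^{-1}k^2r^{4-d}/N.$$

*Proof.* Fix $2^d\ge d+2$ smooth bump functions with disjoint supports, each equal to $1$ on one corner cube. Each has $\|\varphi\|^2\ge\eta N$. By Taylor's formula and Lemma 3.1, $E(\varphi)\lesssim k\sum_ir_i^4\lesssim k^2r^{4-d}$. Apply (3.1). ∎

## 4. REGULAR SAMPLES AND THEIR ALIGNMENT MATRICES

Our samples will have about equally many points in cubes of very different sizes. We first fix some constants. Let $C_0$ bound the number of cubes, with disjoint interiors and sides in $[1/2,2]$, that can meet a ball of radius $3\sqrt d$. Put

$$K_0=12^dC_0,\qquad R=2\sqrt d\,(2K_0+2),\qquad\kappa=\lfloor k/K_0\rfloor,$$

and assume from now on that $k\ge K_0$. For a cube $Q$ with center $c_Q$ and side $h_Q$, and for an affine function $a$, write

$$[a]_Q^2=a(c_Q)^2+h_Q^2|\nabla a|^2 .$$

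**Definition 4.1.** *A* mesh *is a subdivision of a cube $\Omega$ into finitely many closed axis-parallel cubes, called cells, such that $1/2\le h_P/h_Q\le2$ whenever $\mathrm{dist}(P,Q)\le Rh_Q$. Divide each cell into $3^d$ congruent subcells. A sample is* regular *if its points lie in the interiors of the subcells and each subcell contains between $\kappa$ and $4^d\kappa$ of them.*

Consider a sequence of meshes with $\nu_1\le\nu_2\le\cdots\to\infty$ cells, where $\nu_{l+1}\le2^d\nu_l$. For every $N\ge6^d\kappa\nu_1$, one of them satisfies

$$\sqrt2\,\kappa\le N/(3^d\nu_l)\le4^d\kappa/\sqrt2,\tag{4.1}$$

and so carries a regular sample of exactly $N$ points.

**Lemma 4.1.** *Let $T$ be regular and let $\tau_i$ lie in the cell $Q$.*

*1) The section $T_i$ contains all sample points in $Q$ and in the cells touching $Q$. If the side of $\Omega$ is at least $Rh_Q$, then $r_i\le Rh_Q$.*

*2) For every affine $a$, $\|a\|_Q^2\asymp k[a]_Q^2$.*

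*Proof.* 1) The closed ball of radius $3\sqrt d\,h_Q$ about $\tau_i$ contains all the cells in question. It meets at most $C_0$ cells, and so holds at most $12^dC_0\kappa\le k$ sample points. The ball of radius $Rh_Q$ about $\tau_i$ contains a subcube of $\Omega$ of side $Rh_Q/\sqrt d$. Cells meeting this subcube have side at most $2h_Q$, so it contains at least $(R/(2\sqrt d)-2)^d\ge2K_0$ whole cells. These hold at least $k$ points.

2) The upper bound is clear. Choose two opposite corner subcells according to the signs of the entries of $\nabla a$. For $x$ in one and $y$ in the other, $|a(x)-a(y)|\ge h_Q|\nabla a|/3$. Also $|a(c_Q)|\le|a(x)|+\sqrt d\,h_Q|\nabla a|$. Thus $a(x)^2+a(y)^2\gtrsim[a]_Q^2$. Sum over $\kappa$ disjoint pairs of sample points. ∎

Given $u$, let $a_Q$ be its least squares affine fit on $T\cap Q$. This fit is unique and linear in $u$. We measure the disagreement between neighboring fits by

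$$J_Q^2=\sum_{P\text{ touching }Q}[a_Q-a_P]_Q^2,\qquad J^2=\sum_QJ_Q^2 .$$

**Lemma 4.2.** *For a regular sample, $J^2\lesssim E(u)/k^2$. Moreover, for every affine $a$,*

$$\|u-a\|^2\lesssim E(u)/k+k\sum_Q[a_Q-a]_Q^2 .\tag{4.2}$$

*Proof.* Let $\tau_i\in Q$, and let $b$ be a best affine fit on $T_i$. If $P$ equals or touches $Q$, then

$$\|u-a_P\|_P^2+\|a_P-b\|_P^2=\|u-b\|_P^2\le E_i(u).$$

Since $[\,\cdot\,]_P\asymp[\,\cdot\,]_Q$, Lemma 4.1 gives $\|u-a_Q\|_Q^2+kJ_Q^2\lesssim E_i(u)$. Every cell contains $\gtrsim k$ points $\tau_i$, so summing over $i$ yields

$$k\sum_Q\|u-a_Q\|_Q^2+k^2J^2\lesssim E(u).$$

For (4.2), write $u-a=(u-a_Q)+(a_Q-a)$ on each cell. ∎

## 5. SAMPLES WITH THE LARGEST GAP

Let $d\ge2$, and let $n\ge1$ and $L\ge0$ be integers. Divide $\Omega=[0,n]^d$ into unit cubes, called *tiles*. An *arm* is a segment of length $1/4$ that starts at a vertex of a tile and runs along one of its edges. Let $\Sigma$ be the union of the arms, and put

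$$w(x)=\max\{2^{-L},\min\{1,\mathrm{dist}(x,\Sigma)\}\}.$$

Fix a power of two $M\ge10R$.

**Definition 5.1.** *The* graded mesh *$\mathcal M(n,L)$ is obtained from the tiles by repeatedly splitting every cube $Q$ with $Mh_Q>w(c_Q)$ into $2^d$ congruent cubes. Each cell has side $2^{-\ell}/M$ for some $0\le\ell\le L$, called its* level.

We record its properties. If $x$ is within distance $Rh_Q$ of a cell $Q$, then $x$ is within $0.2Mh_Q$ of the centers of both $Q$ and its parent. Since $w$ is $1$-Lipschitz,

$$0.8Mh_Q\le w(x)\le2.2Mh_Q.$$

The sides are powers of two and $2.2/0.8<4$, so $\mathcal M(n,L)$ is a mesh. The nearest-point projection onto a tile maps $\Sigma$ into itself, so all tiles are subdivided alike. The mesh $\mathcal M(n,0)$ is uniform, and increasing $L$ by one splits each cell at most once. Thus (4.1) applies both to varying $L$ with $n$ fixed and to varying $n$ with $L=0$.

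Cells of level $\ell$ lie within $O(2^{-\ell})$ of $\Sigma$, and a ball of bounded radius meets $O(1)$ arms. Comparing volumes, we find for $m\ge0$ that

$$\text{a ball of radius }O(2^{-m})\text{ meets }O(1+2^{\ell-m})\text{ cells of level }\ell.\tag{5.1}$$

Hence each tile has $O(2^\ell)$ cells of level $\ell$. On the other hand, each of its arms meets $\gtrsim2^L$ of its cells. For a regular sample and any tile $B$, it follows that

$$N\asymp k2^Ln^d,\qquad\sum_{Q\subset B}h_Q^2\lesssim1.\tag{5.2}$$

The cube $[0,n/3]^d$ contains at least $(n/3)^d$ cubes $z+[0,1/3]^d$ with $z\in\mathbb Z^d$, and each of these contains $\gtrsim2^L$ cells along an arm. By symmetry, the rescaled sample $T/n$ is $\eta$-balanced for some $\eta=\eta(d)>0$.

For each tile $B$, fix a cell $Q_B$ containing $c_B$ and put $a_B=a_{Q_B}$. Let $Y_m^2$ be the sum of $J_P^2$ over all cells $P$ of level $m$. The next lemma is the counterpart of the geometric example in Section 2.

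**Lemma 5.1.** *For a regular sample on $\mathcal M(n,L)$,*

$$\sum_B\sum_{Q\subset B}[a_Q-a_B]_Q^2\lesssim2^L\Big(\sum_m2^{-m/2}Y_m\Big)^2\lesssim2^LJ^2,\tag{5.3}$$

$$\sum_B\sum_{Q\subset B}h_Q^2|\nabla(a_Q-a_B)|^2\lesssim J^2.\tag{5.4}$$

*Proof.* For a cell $Q\subset B$ of level $\ell$, let $\Gamma(Q)$ be the set of cells meeting the segment $[c_Q,c_B]$. It contains a path of distinct, consecutively touching cells from $Q$ to $Q_B$.

A point $x=(1-t)c_Q+tc_B$ is at distance at least $t/2$ from $\partial B$, and hence from $\Sigma$. Therefore $|x-c_Q|\le\sqrt d\,w(x)$, and then $w(c_Q)\lesssim w(x)$. It follows that

$$h_Q+|c_P-c_Q|\lesssim h_P\qquad\text{for }P\in\Gamma(Q).\tag{5.5}$$

By (5.1), $\Gamma(Q)$ has $O(1)$ cells of each level $m$, and none with $m>\ell+C$. Also, a given cell of level $m$ belongs to $\Gamma(Q)$ for $O(2^{\ell-m})$ cells $Q$ of level $\ell$. So if $X_m(Q)$ is the sum of $J_P$ over the cells of level $m$ in $\Gamma(Q)$, then

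$$\sum_{Q\text{ of level }\ell}X_m(Q)^2\lesssim2^{\ell-m}Y_m^2 .$$

Telescoping along the path and using (5.5) gives

$$[a_Q-a_B]_Q\lesssim\sum_mX_m(Q),\qquad h_Q|\nabla(a_Q-a_B)|\le\sum_m2^{m-\ell}X_m(Q).$$

By Minkowski's inequality, the Euclidean norms of the two left sides, taken over the cells of level $\ell$, are at most constant multiples of

$$2^{\ell/2}\sum_m2^{-m/2}Y_m\qquad\text{and}\qquad\sum_{m\le\ell+C}2^{(m-\ell)/2}Y_m .$$

Square and sum over $\ell\le L$. The first expression gives (5.3). The second is a convolution with a summable sequence, so Young's inequality gives (5.4). ∎

Both geometric sums converge because the number of cells per level grows by a factor strictly between $1$ and $4$. This is why we refine toward a one-dimensional set. The gaps between the arms serve another purpose: they allow adjacent tiles to be joined through large cells.

**Lemma 5.2.** *Let $U$ be a rectangular box of tiles with sides at most $s$, and let $J_U^2=\sum_{Q\subset U}J_Q^2$. There is an affine function $a$, linear in $u$, such that*

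$$\sum_{B\subset U}|\nabla(a_B-a)|^2\lesssim s^2J_U^2,\qquad\sum_{B\subset U}[a_B-a]_B^2\lesssim s^4J_U^2 .$$

*Proof.* Write $B\sim B'$ for tiles of $U$ sharing a facet. The segment $[c_B,c_{B'}]$ lies in the interior of $B\cup B'$, at distance at least $1/4$ from $\Sigma$. It therefore meets $O(1)$ cells, all of side $\asymp1$. Telescoping gives $\sum_{B\sim B'}[a_B-a_{B'}]_B^2\lesssim J_U^2$.

We apply twice the Poincaré inequality for a product of paths,

$$\sum_B|\xi_B-\bar\xi|^2\le s^2\sum_{B\sim B'}|\xi_B-\xi_{B'}|^2,$$

where $\bar\xi$ is the mean. First, if $g$ is the mean of the $\nabla a_B$, then $\sum_B|\nabla a_B-g|^2\lesssim s^2J_U^2$. Next, for $\xi_B=a_B(c_B)-g\cdot c_B$ we have

$$\xi_B-\xi_{B'}=(a_B-a_{B'})(c_B)+(\nabla a_{B'}-g)\cdot(c_B-c_{B'}).$$

Hence $\sum_B|\xi_B-\bar\xi|^2\lesssim s^4J_U^2$. Take $a(x)=\bar\xi+g\cdot x$. ∎

**Theorem 5.1.** *Let $T$ be regular on $\mathcal M(n,L)$, and put $\gamma=k^2n^{d-4}/N$. For every $u$ there is an affine function $a$ with*

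$$\gamma\|u-a\|^2\lesssim E(u),\qquad k^2\sum_Qh_Q^2|\nabla(a_Q-a)|^2\lesssim n^2E(u).\tag{5.6}$$

*In particular, the null space of $\Phi$ is $\mathcal A$, and $\lambda_{d+2}\gtrsim\gamma$.*

*Proof.* Take $a$ from Lemma 5.2 with $U=\Omega$. A tile $B$ has $O(2^L)$ cells $Q$, and $[\,\cdot\,]_Q\lesssim[\,\cdot\,]_B$ for each of them. With (5.3), this gives $\sum_Q[a_Q-a]_Q^2\lesssim2^Ln^4J^2$. By Lemma 4.2 and (5.2),

$$\|u-a\|^2\lesssim2^Ln^4E(u)/k\asymp E(u)/\gamma.$$

Similarly, (5.2), (5.4) and Lemma 5.2 give $\sum_Qh_Q^2|\nabla(a_Q-a)|^2\lesssim n^2J^2\lesssim n^2E(u)/k^2$. ∎

We can now show that both theorems of Section 3 are sharp.

**Theorem 5.2.** *For every $d\ge1$ there is $K=K(d)$ with the following property. Whenever $k\ge K$ and $N\ge Kk$, there is a sample of $N$ points, affinely spanning $\mathbb R^d$, for which*

$$\lambda_{d+1+j}\asymp k\,(jk/N)^\alpha\qquad\text{simultaneously for all }1\le j\le N/k.$$

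*Proof.* By Theorem 3.1 and the min-max principle, it suffices to give at most $d+j$ linear conditions on $u$ under which $E(u)\gtrsim k(jk/N)^\alpha\|u\|^2$. In each case we use a regular sample supplied by (4.1).

*1) The case $d=1$.* Put $q=1+1/(4R)$ and use the cells $Q_l=[q^{-l},q^{1-l}]$, $1\le l\le n$, with $n\asymp N/k$. A cell within distance $Rh_{Q_l}$ of $Q_l$ has side between $3h_{Q_l}/(4q)$ and $(q+1/4)h_{Q_l}$, so this is a mesh. The numbers $y_l=h_{Q_l}|\nabla a_{Q_l}|$ and $v_l=a_{Q_l}(c_{Q_l})$ satisfy

$$y_{l+1}\le y_l/q+J_{Q_{l+1}},\qquad|v_{l+1}-v_l|\le y_l+J_{Q_{l+1}}.$$

Let $p=\min(n,\lceil j/2\rceil)\asymp j$. Divide the cells into $p$ consecutive runs of length at most $\lceil n/p\rceil$, and require $a_Q=0$ on the first cell of each run. These are $2p\le j+1$ conditions. The first recursion and Young's inequality give $\sum y_l^2\lesssim J^2$. The second then gives $\sum v_l^2\lesssim(n/p)^2J^2$. By Lemma 4.2, $\|u\|^2\lesssim(n/p)^2E(u)/k$.

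*2) The cases $d=2,3$.* Use $\mathcal M(1,L)$ with $2^L\asymp N/k$. For $2\le p\le L$, require $a_Q=0$ on all cells of level at most $p$. These are at most $C_12^p$ conditions, where $C_1=C_1(d)$. They force $Y_m=0$ for $m<p$. They also force $a_B=0$, because $w(c_B)\ge1/2$ implies that $Q_B$ has level at most $2$. By (5.3), $\sum_Q[a_Q]_Q^2\lesssim2^{L-p}J^2$, and Lemma 4.2 gives

$$\|u\|^2\lesssim2^{L-p}E(u)/k.$$

Choose the largest $p\in[2,L]$ with $C_12^p\le j$. Then $2^p\asymp j$, since $j\lesssim2^L$. If there is no such $p$, then $j=O(1)$ and Theorem 5.1 suffices.

*3) The case $d\ge4$.* Use $\mathcal M(n,0)$ with $n^d\asymp N/k$. Choose the largest $p\le n$ with $(d+1)p^d\le d+j$, so that $p^d\asymp j$. Divide $\Omega$ into $p^d$ boxes with sides at most $\lceil n/p\rceil$, and require the affine function of Lemma 5.2 to vanish for each box. That lemma and (5.3) give $\sum_Q[a_Q]_Q^2\lesssim(n/p)^4J^2$. Hence $\|u\|^2\lesssim(n/p)^4E(u)/k$. ∎

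**Theorem 5.3.** *Let $d\in\{2,3\}$. There are constants $K,\eta>0$ such that, whenever $k\ge K$ and $K(k/N)^{1/d}\le r\le1$, some $\eta$-balanced sample of $N$ points has all $r_i\le r$ and*

$$\lambda_{d+2}\asymp k^2r^{4-d}/N.$$

*The sample can be chosen so that the numbers of points in the $\lceil1/r\rceil^d$ congruent subcubes of $[0,1]^d$ differ by at most one.*

*Proof.* Put $n=\lceil1/r\rceil$. The mesh $\mathcal M(n,0)$ has $(Mn)^d$ cells, so for large $K$ some $\mathcal M(n,L)$ satisfies (4.1). Since all tiles are subdivided alike, a regular sample can be distributed among them as equally as possible. Rescale it by $1/n$. The result is $\eta$-balanced, and $r_i\le R/(Mn)\le r$ by Lemma 4.1. Apply Theorems 5.1 and 3.2. ∎

EXAMPLE 1. Let $d=2$, fix $k\ge K$, and take $r=1/\log N$. The samples of Theorem 5.3 converge weakly to the uniform distribution on the square, and all their sections shrink to points. Their gap is of order $1/(N\log^2N)$. Regular samples on the uniform mesh have gap of order $1/N^2$.

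EXAMPLE 2. The optimal samples may be drawn at random. Given a mesh satisfying (4.1), draw $N$ independent points, each by choosing a cell uniformly and then a uniform point in that cell. By Chernoff's inequality, the sample is regular with probability at least $1-2Ne^{-ck}$. So for $k\ge C\log N$, independent sampling from a piecewise constant density, depending on $N$ and $k$, attains (1.1) with high probability.

## 6. THE PRACTICAL CASE

In applications each section is known only through computed coordinates $\theta_i(\tau)\in\mathbb R^d$, $\tau\in T_i$. We say that they have *relative error* $\varepsilon$ if, after an invertible affine change of each $\theta_i$,

$$\sum_{\tau\in T_i}|\theta_i(\tau)-\tau|^2\le k\varepsilon^2r_i^2 .$$

Let $\tilde\Phi$ be the alignment matrix formed from these coordinates, with eigenvalues $\tilde\lambda_j$. Its quadratic form is $\tilde E=\sum_i\tilde E_i$, where $\tilde E_i(u)$ is the minimum of $\|u-b\circ\theta_i\|_{T_i}^2$ over affine $b$.

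Since the gap tends to zero with $k/N$, one might expect the admissible error to do the same. The second inequality in (5.6) prevents this.

**Theorem 6.1.** *Let $d\ge2$, let $T$ be regular on $\mathcal M(n,L)$, and let the local coordinates have relative error $\varepsilon\le c/n$. Then*

$$\tilde\lambda_{d+1}\lesssim(\varepsilon n)^2\gamma,\qquad\tilde\lambda_{d+2}\gtrsim\gamma .$$

*Every unit vector in the span of the first $d+1$ eigenvectors of $\tilde\Phi$ is within distance $O(\varepsilon n)$ of $\mathrm{span}([e,T^T])$.*

*Proof.* For $\tau_i\in Q$ and affine $b$, Lemma 4.1 gives

$$\|b\circ\theta_i-b\|_{T_i}\lesssim\varepsilon\sqrt k\,h_Q|\nabla b|.\tag{6.1}$$

Since $T/n$ is balanced, pairing points in opposite corner cubes shows that $\|a\|^2\gtrsim Nn^2|\nabla a|^2$ for every affine $a$. With (5.2), this gives

$$k^2\sum_Qh_Q^2|\nabla a|^2\lesssim n^2\gamma\|a\|^2.\tag{6.2}$$

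By (6.1) and (6.2), $\tilde E(a)\lesssim(\varepsilon n)^2\gamma\|a\|^2$ on $\mathcal A$. This proves the bound on $\tilde\lambda_{d+1}$.

Now let $u$ be arbitrary. Let $b$ attain $\tilde E_i(u)$, and put $y=\sqrt k\,h_Q|\nabla b|$. By (6.1),

$$\|u-b\|_{T_i}\le\tilde E_i(u)^{1/2}+C\varepsilon y.$$

The left side is at least $\|a_Q-b\|_Q$, so Lemma 4.1 gives

$$y\lesssim\sqrt k\,h_Q|\nabla a_Q|+\tilde E_i(u)^{1/2}+\varepsilon y.$$

For small $\varepsilon$ the last term can be absorbed, and therefore

$$E_i(u)\le\|u-b\|_{T_i}^2\lesssim\tilde E_i(u)+\varepsilon^2kh_Q^2|\nabla a_Q|^2 .$$

Sum over $i$, and write $a_Q=(a_Q-a)+a$ with $a$ from Theorem 5.1. Using (5.6), (6.2) and $\gamma\|a\|^2\lesssim\gamma\|u\|^2+E(u)$, we obtain

$$E(u)\lesssim\tilde E(u)+(\varepsilon n)^2\big(E(u)+\gamma\|u\|^2\big).$$

For small $\varepsilon n$ the term $E(u)$ on the right can be absorbed as well. Then (5.6) gives

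$$\gamma\,\mathrm{dist}(u,\mathcal A)^2\lesssim\tilde E(u)+(\varepsilon n)^2\gamma\|u\|^2 .$$

Taking $u\perp\mathcal A$ proves $\tilde\lambda_{d+2}\gtrsim\gamma$. Taking $u$ in the span of the first $d+1$ eigenvectors, where $\tilde E(u)\le\tilde\lambda_{d+1}\|u\|^2$, proves the last assertion. ∎

On the samples of Theorem 5.3, relative errors are thus amplified by $O(1/r)$, however large $N$ is. No balanced sample with the same bound on the radii does better.

EXAMPLE 3. Let $d\ge2$, and let $T$ be $\eta$-balanced with all $r_i\le r$. Since $2^d>d+1$, some combination $\psi$ of the corner bump functions used in Theorem 3.2, with largest coefficient of modulus $1$, is orthogonal to $\mathcal A$. It satisfies $\|\psi\|^2\ge\eta N$. For small $t>0$, put $F(\tau)=\tau+t\psi(\tau)(1,0,\dots,0)^T$ and $\theta_i=F|_{T_i}$.

Composing $\theta_i$ with the inverse of the first-order Taylor polynomial of $F$ at $\tau_i$ shows that the relative error is $O(tr)$. However, the first coordinate of $F$ is a null vector of $\tilde\Phi$, and after normalization its distance from $\mathcal A$ is $\gtrsim\sqrt\eta\,t$. The worst-case amplification is therefore $\gtrsim\sqrt\eta/r$. On a uniform mesh it is $\gtrsim(N/k)^{1/d}$.

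## 7. CONCLUDING REMARKS

Theorems 3.1 and 5.2 determine, up to constants depending on the dimension, how large each of the first $N/k$ eigenvalues beyond the global coordinates can be. A single sample attains all these orders. Below dimension four, a hierarchy of section sizes improves on even sampling by a power of $N/k$, and from dimension four on nothing does.

Three questions remain open: 1) whether (1.1) is attained for the smallest neighborhoods, down to $k=d+2$, since our constant $K(d)$ is large; 2) what the best order is for independent samples from one fixed distribution; and 3) how to choose $r$ on a given curved manifold, where larger sections reduce the amplification in Theorem 6.1 but increase the error $\varepsilon$ itself.
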